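# How Large a Step Can the Sigmoidic Algorithm Take? Application to the Assignment Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sigmoidic algorithm of Culioli and Protopopescu has a step ε and a temperature T. We prove that it converges from every starting point on every feasible linear program with a non-negative matrix A and valid bounds on the variables, provided that ε maxᵢ(A′b)ᵢ ≤ 2T. For assignment problems of any size this reads ε ≤ T, and the constant cannot be improved. Just beyond this limit the worst-case behavior is arbitrary. For each ratio 1 < ε/T ≤ 6/5, any smooth flow with a trapping region is imitated forever, to any prescribed accuracy per unit time, by the prices of a suitable large assignment problem, from an open set of starting points. In particular, the iteration can have positive topological entropy.

## 1. INTRODUCTION

In 1988, Culioli and Protopopescu [1] proposed a linear-programming method in which each variable is a sigmoid of its reduced cost and each price moves in proportion to the violation of its constraint. In present terms, it is gradient descent on the dual of a problem regularized by the Fermi–Dirac entropy [3]. Their convergence condition bounds the step by an eigenvalue that depends on the current prices. Imposed for all costs and prices of an n × n assignment problem, it becomes ε < 2T/n. They also cite a talk on bifurcations and chaos [2], which we have not seen.

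We ask how large the step can really be, and what the algorithm can do when the step is slightly larger. The first answer comes from the hypothesis A ≥ 0, which [1] uses only for dual feasibility. It removes the factor n. For the second, the scalar Ricker map suggests a window of period-two oscillations before any chaos [4]. We show that no such window is common to all sizes.

The closest work on convergence is that of Baigent et al. [5], who found a quadratic Lyapunov function for the two-species Ricker model with growth rates at most 2. We reach the same constant in every dimension, for sigmoids, using an inequality familiar from Lee and Seung [6]. Cycles of gradient descent for logistic regression are studied in [7], and chaos at large steps in routing games in [8]. Arbitrary dynamics are known to occur for competing species [9], for learning in games [10] and for Hamiltonian potential wells [11]. Those constructions use non-symmetric interactions or a freely chosen potential. Here the objective is convex, only a cost matrix is chosen, and the step is arbitrarily close to one that guarantees convergence.

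The limit is a worst-case one, and a particular problem may tolerate larger steps. Section 2 proves convergence. Section 3 treats the assignment problem, and Section 4 gives three examples. The Appendix proves a result on neural networks that Section 3 needs.

## 2. CONVERGENCE OF THE SIGMOIDIC ALGORITHM

### 2.1 The Problem and the Algorithm

We maximize ⟨c,x⟩ subject to Ax = b and 0 ≤ x ≤ X, where X > 0. A prime on a matrix denotes its transpose. With $g(y)=1/(1+e^{-y})$, the algorithm is

$$x_i^k=X_i\,g\!\left(\frac{c_i-(A'p^k)_i}{T}\right),\qquad r^k=Ax^k-b,\qquad p^{k+1}=p^k+\varepsilon r^k. \tag{1}$$

We write $p^{k+1}=H(p^k)$. Let $\hat x$ be the feasible point that maximizes the strictly concave function

$$\langle c,x\rangle-T\sum_i\big[x_i\log x_i+(X_i-x_i)\log(X_i-x_i)\big]. \tag{2}$$

### 2.2 Analysis of the Algorithm

**Theorem 1.** *Assume that:*

- *the entries of A are non-negative;*
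- *Ax = b has a solution with 0 ≤ x ≤ X;*
- *$\rho:=(\varepsilon/T)\max_i(A'b)_i\le 2$.*

*Then, for every c and every $p^0$:*

1. *The Euclidean norm $\|r^k\|$ is non-increasing and tends to 0.*
2. *$x^k\to\hat x$. If some feasible point satisfies 0 < x < X, then $p^k$ converges as well.*
3. *If ρ < 2 and $\hat p$ is any fixed point of H, then*

$$\|r^k\|\le\frac1{k+1}\left(\frac{\|p^0-\hat p\|}{\varepsilon}+\frac{4\|r^0\|}{2-\rho}\right).$$

**Proof.** Dividing p and c by T, and multiplying b and X by ε/T, we may take ε = T = 1.

*Descent.* We use $V_k=\frac12\|r^k\|^2$, which [1] introduced for the continuous-time limit. Put $x=x^k$, $\Delta=x^{k+1}-x^k$, $z=-A'r^k$, and $\varphi(s)=(e^s-1)/s$ with $\varphi(0)=1$.

The argument of the i-th sigmoid changes by $z_i$. Since $g(y+s)/g(y)$ lies between 1 and $e^s$,

$$z_i\Delta_i\ge0,\qquad \Delta_i^2/x_i\le\varphi(z_i)\,z_i\Delta_i .$$

Because A ≥ 0, the Cauchy–Schwarz inequality in each row gives, as in [6],

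$$\|A\Delta\|^2\le\sum_i(A'Ax)_i\,\Delta_i^2/x_i .$$

Moreover $0\le(A'Ax)_i=(A'b)_i-z_i\le\rho-z_i$. Hence

$$V_k-V_{k+1}=\langle z,\Delta\rangle-\tfrac12\|A\Delta\|^2\ge\sum_i\Big[1-\tfrac12(\rho-z_i)\varphi(z_i)\Big]z_i\Delta_i. \tag{3}$$

The function $(2-s)(e^s-1)-2s$ vanishes at 0, and its derivative $(1-s)e^s-1$ is negative for s ≠ 0. Therefore

$$(2-s)\varphi(s)<2\quad\text{for } s\ne0, \tag{4}$$

and $V_k$ is non-increasing.

*Result 1.* The right side of (3) tends to 0. The vector z is bounded and $|\Delta_i|\le X_i|z_i|$, so (4) forces Δ → 0. At any limit point x of $(x^k)$ we must then have $(A'(Ax-b))_i=0$ whenever $0<x_i<X_i$. Thus Ax is the orthogonal projection of b on the affine hull of the image of a face of the box.

There are finitely many such projections, and $r^{k+1}-r^k\to0$. So $r^k$ has a limit r, and $p^k/k\to r$. By (1), $x_i^k\to0$ if $(A'r)_i>0$, and $x_i^k\to X_i$ if $(A'r)_i<0$. Consequently

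$$\|r\|^2=\lim_k\langle r,Ax^k-b\rangle=\min_{0\le x\le X}\langle r,Ax-b\rangle\le0 .$$

*Result 2.* The point $x^k$ maximizes (2) when b is replaced by $Ax^k$. By Hoffman's bound [12], a non-empty polyhedron with a fixed constraint matrix depends in a Lipschitz way on its right-hand side. Hence the perturbed problems have feasible points tending to $\hat x$. Every limit point of $(x^k)$ is therefore feasible and at least as good as $\hat x$, so it equals $\hat x$.

If a strictly feasible point exists, then $0<\hat x<X$, because the entropy has infinite slope at the boundary. Then $A'p^k$ converges. So does $p^k$, since $p^k-p^0$ lies in the range of A.

*Result 3.* By (4), and since ρ ≥ 0,

$$(\rho-s)\varphi(s)=\tfrac\rho2(2-s)\varphi(s)+(1-\tfrac\rho2)(1-e^s)\le1+\tfrac\rho2 .$$

Thus (3) gives $\langle z,\Delta\rangle\le C(V_k-V_{k+1})$ with $C=4/(2-\rho)$.

The convex function $F(p)=\langle b,p\rangle+\sum_iX_i\log(1+e^{c_i-(A'p)_i})$ has gradient $-r^k$ at $p^k$. Put $F_k=F(p^k)-F(\hat p)\ge 0$ and $R=\|p^0-\hat p\|$. Convexity yields

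$$F_{k+1}-F_k\le-\|r^k\|^2+\langle z,\Delta\rangle,\qquad \|p^{k+1}-\hat p\|^2\le\|p^k-\hat p\|^2-2F_k+\|r^k\|^2 .$$

By the first inequality, $E_k=F_k+CV_k$ satisfies $E_k\ge\sum_{l\ge k}\|r^l\|^2$. By the second, $2\sum_k F_k\le R^2+E_0$. As the residuals are non-increasing,

$$(k+1)^2\|r^k\|^2\le2\sum_l(l+1)\|r^l\|^2\le2\sum_lE_l\le R^2+(1+C)E_0 .$$

Finally, $E_0\le R\|r^0\|+\frac C2\|r^0\|^2$ and 1 + C ≤ 2C. The right side is therefore at most $(R+C\|r^0\|)^2$. ∎

## 3. APPLICATION TO THE ASSIGNMENT PROBLEM

For a transportation problem with supplies $S_i$ and demands $D_j$, the condition of Theorem 1 is $\varepsilon(S_i+D_j)\le2T$ for all i, j. In the assignment problem all supplies and demands equal 1, and the theorem of [1] prescribes $X_{ij}=2$. The map H is then

$$x_{ij}=2g\!\left(\frac{-c_{ij}-p_i-q_j}{T}\right),\quad p_i\leftarrow p_i+\varepsilon\Big(\sum_jx_{ij}-1\Big),\quad q_j\leftarrow q_j+\varepsilon\Big(\sum_ix_{ij}-1\Big). \tag{5}$$

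It converges whenever ε ≤ T. We now go slightly further.

**Theorem 2.** *Assume that:*

- *1 < ε/T ≤ 6/5 and η > 0;*
- *f is a smooth, compactly supported vector field on $\mathbb R^d$, with flow $\phi_t$;*
- *Q is a non-empty compact set with $\phi_1(Q)\subset\operatorname{int}Q$.*

*Then there are a cost matrix, an even integer N, a number δ > 0 and a compact set Ω of price vectors with non-empty interior, having the following properties. Here π denotes the first d source prices divided by δ.*

1. *$H^N(\Omega)\subset\Omega$.*
2. *$|\pi(H^k(P))-\phi_{k/N}(\pi(P))|<\eta$ for all P ∈ Ω and all even k with 0 ≤ k ≤ N.*
3. *There is a continuous map ι: Q → Ω such that π∘ι is the identity.*

By property 1, the estimate in property 2 applies afresh after every N iterations.

The proof passes through a differential equation. Say that a flow $\Phi_t$ *imitates* f if there are a compact set U, a continuous readout π and a continuous ι: Q → U such that

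$$\pi\circ\iota=\mathrm{id},\qquad\Phi_1(U)\subset\operatorname{int}U,\qquad|\pi\circ\Phi_t-\phi_t\circ\pi|<\eta\ \text{ on } U\text{ for }0\le t\le1 .$$

**Proposition.** *The field f is imitated by a network*

$$\dot a=\lambda a-a^3-Bu,\qquad\dot u=B'a-Ku+\beta, \tag{6}$$

*where the cube is taken componentwise, λ is a scalar, β is a vector, B has non-negative entries, and K is positive diagonal. The readout consists of d coordinates of a, and the columns of B come in equal pairs.*

This is proved in the Appendix. Below, a is the amplitude of a period-two oscillation and u is a slowly moving price level. A similar separation is used in studies of the edge of stability [13].

**Proof of Theorem 2.** Normalize as before, so that step and temperature equal 1 and all supplies and demands equal S = ε/T. We specify the cost c of a route by its *weight* $w=2Se^{-c}$. Its flow is

$$\frac{we^{-p-q}}{1+we^{-p-q}/(2S)}=we^{-p-q}+O(w^2)$$

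for bounded prices. Give the two columns in each pair of B opposite signs $\sigma_j=\pm1$, so that

$$\sum_j\sigma_jB_{ij}=0\quad\text{for all } i. \tag{7}$$

We use one *oscillator* for each $u_j$, one *cell* for each $a_i$, and a *reservoir* whose prices stay near zero.

*Oscillators.* An oscillator has L sources and L destinations, and all routes between them have weight S/L. When the sources share a price p and the destinations a price q, the sum s = p + q obeys

$$s\mapsto s+2S\left(\frac{e^{-s}}{1+e^{-s}/(2L)}-1\right). \tag{8}$$

Consider first L = ∞. Define ζ by ζ coth ζ = S, so that 0 < ζ < 0.8. The two points with $Se^{-s}=S\pm\zeta$ form a cycle, with multiplier

$$(2S-1)^2-4\zeta^2=1-4\,(S-\zeta^2/\sinh^2\zeta).$$

This lies in (−1,1), because $0.8<\zeta^2/\sinh^2\zeta<1$. Zero-sum perturbations of the source prices, or of the destination prices, have two-step multiplier $(S-1)^2-\zeta^2\in(-1,1)$. The cycle and these inequalities persist for large L.

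The remaining direction is the shift (p − t, q + t), which changes no flow. It is measured by $\theta=(\sum q-\sum p)/(2L)$, which an isolated oscillator conserves. On the cycle the prices alternate between

$$p=\bar q\pm\mu-\theta,\qquad q=\bar q\pm\mu+\theta,$$

where $\bar q$ is a constant and μ → ζ/2 as L → ∞. Oscillator j will take the sign $\sigma_j$ at even times. Let v be its deviation from the corresponding point of the cycle with the same θ. In a suitable norm, two steps contract small deviations by a fixed factor.

*Cells.* A cell has $L_0$ sources and $L_0$ destinations. Its internal routes have equal weights, chosen so that at zero prices each node has total internal flow m < S. In addition, a node with price p exchanges a flow $(S-m)e^{-p}$ with the reservoir.

If all $2L_0$ prices equal y, they remain equal and move to a value h(y), with h(0) = 0. As $L_0\to\infty$,

$$h(y)\to y+me^{-2y}+(S-m)e^{-y}-S,$$

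with all derivatives in y and m. At m = 2 − S, the limit is

$$-y+(3-S)y^2+(S-\tfrac73)y^3+\cdots.$$

Its second iterate is $y-2\Lambda y^3+\cdots$, with $\Lambda=(3-S)^2+S-\frac73>0$. The other multipliers of the cell at zero tend to 3 − 2S and 1 − S, both in (−1,1).

Fix $L_0$ large. For small τ > 0, the implicit function theorem gives m near 2 − S with $h'(0)=-1-\tau\lambda$. With a constant Λ > 0, we then have

$$h(h(y))=y+2\tau\lambda y-2\Lambda y^3+O(\tau^2)\quad\text{for } y=O(\sqrt\tau). \tag{9}$$

For unequal prices, let y be their mean and v their deviation from it. Near zero, each step contracts v by a fixed factor. The new mean is $h(y)+O(|v|^2)$: the term linear in v vanishes because the symmetries of the cell act transitively on its nodes.

*Connections.* Set

$$\kappa_{ij}=\frac{2\sqrt{LL_0}\,B_{ij}}{\sinh\mu},\qquad\Gamma_j=\frac{LK_{jj}}{\cosh\mu},\qquad\beta_j^*=\frac{2\sqrt{LL_0}\,\beta_j}{\cosh\mu}.$$

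Fix L so large that $\Gamma_j>\sum_i\kappa_{ij}$ for all j. Let τ = 1/N, with N large and even, and let $\delta=\sqrt{\tau/\Lambda}$. From now on, implied constants are independent of τ.

The reservoir consists of $N^2$ source–destination pairs, each joined by a route of cost 0. To join a node to the reservoir with total weight w, we give weight $w/N^2$ to each of its routes to the reservoir. The connections are as follows.

- The first source of cell i is joined to the first destination of oscillator j with weight $\tau e^{\bar q}\kappa_{ij}$, if this is positive.
- Every node of cell i is joined to the reservoir with total weight S − m. For the first source, this is lowered by $\tau\cosh\mu\sum_j\kappa_{ij}$.
- The first destination of oscillator j is joined to the reservoir with total weight $\tau e^{\bar q}(\Gamma_j-\sum_i\kappa_{ij})$.
- The first source of oscillator j is joined to the reservoir with total weight $\tau e^{\bar q}(\Gamma_j-\delta\sigma_j\beta_j^*)$.
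- Every other route has weight $\tau^4$. These routes contribute $O(\tau^2)$ in total at any node.

Define coordinates (a,u) by

$$y_i=\delta a_i,\qquad\theta_j=\delta\sigma_j\sqrt{L_0/L}\;u_j .$$

Let U be the set given by the Proposition. We define Ω by (a,u) ∈ U and the following side conditions:

- (A) $|v|\le\tau^{7/8}$ in every cell and every oscillator.
- (B) $|\sum q-\sum p|\le1$, the sums running over the whole problem.
- (C) Every reservoir pair has $|p+q|\le\tau^{7/4}$, and the price vectors of any two pairs differ by at most $\tau^{7/4}$ in the maximum norm.

This set is compact and has non-empty interior.

*Persistence of the side conditions.* Suppose that (a,u) lies in a fixed bounded set and that τ is small. By (B), the mean of q − p over the reservoir is $O(\tau^2)$. With (C), all reservoir prices are $O(\tau^{7/4})$. The cells and oscillators therefore follow the maps described above up to O(τ). Contraction then preserves (A) at even times, and the deviations are $O(\tau^{7/8})$ at odd times.

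The quantity in (B) is exactly conserved.

In a reservoir pair, s = p + q is mapped to $s-2S\tanh(s/2)+O(\tau^2)$, which preserves the first part of (C). For the second part, write the flow exchanged with the other pairs as a sum over all pairs minus the pair's own term. At a given step, all pairs are then updated by the same map of the plane. In the coordinates (p,−q), its Jacobian is

$$\begin{pmatrix}1-\alpha-\alpha_1&\alpha\\ \alpha&1-\alpha-\alpha_2\end{pmatrix},\qquad\alpha=\tfrac S2+o(1),\quad0\le\alpha_1,\alpha_2=o(1).$$

The entries are non-negative and the row sums are at most 1. So distances between pairs do not increase.

*The slow motion.* We compute two steps from an even time, marking them by superscripts (1) and (2). Every equality below holds up to $O(\tau^{7/4})$.

At the odd time, $y_i^{(1)}=-y_i+O(\tau)$ and $\theta_j^{(1)}=\theta_j+O(\tau)$. The two successive flows from cell i to oscillator j are thus

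$$\tau\kappa_{ij}e^{-\sigma_j\mu}(1-y_i-\theta_j),\qquad\tau\kappa_{ij}e^{\sigma_j\mu}(1+y_i-\theta_j). \tag{10}$$

By (7), $\sum_j\kappa_{ij}e^{\pm\sigma_j\mu}=\cosh\mu\sum_j\kappa_{ij}$. After summing over j, the lowered reservoir weight cancels all terms of (10) except those in θ. Hence

$$y_i^{(1)}=h(y_i)-\frac\tau{2L_0}\sum_j\kappa_{ij}e^{-\sigma_j\mu}\theta_j,\qquad y_i^{(2)}=h(y_i^{(1)})-\frac\tau{2L_0}\sum_j\kappa_{ij}e^{\sigma_j\mu}\theta_j .$$

Since $h'=-1+O(\sqrt\tau)$ at these points, (9) gives

$$y_i^{(2)}-y_i=2\tau\lambda y_i-2\Lambda y_i^3-\frac{\tau\sinh\mu}{L_0}\sum_j\sigma_j\kappa_{ij}\theta_j. \tag{11}$$

The quantity $2L\theta_j$ changes by the external inflow of oscillator j minus its external outflow. Over two steps these are, respectively,

$$2\tau\Big[\Gamma_j(1-\theta_j)\cosh\mu+\sigma_j\sinh\mu\sum_i\kappa_{ij}y_i\Big],\qquad2\tau\big[\Gamma_j(1+\theta_j)-\delta\sigma_j\beta_j^*\big]\cosh\mu. \tag{12}$$

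In the coordinates (a,u), equations (11) and (12) become

$$(a,u)^{(2)}=(a,u)+2\tau\big(\lambda a-a^3-Bu,\ B'a-Ku+\beta\big)+O(\tau^{5/4}).$$

This is Euler's method for (6) with step 2τ.

*Conclusion.* Apply the discrete Gronwall inequality in a fixed bounded neighborhood of the solutions issued from U. At even k ≤ N, the iterates stay within $O(\tau^{1/4})$ of the solution of (6) at time k/N, and the side conditions persist.

By compactness, the inclusion and the strict inequality in the definition of imitation hold with a margin. The first source price of cell i, divided by δ, is $a_i+O(\tau^{3/8})$. Numbering the sources suitably, we obtain properties 1 and 2 for large N. Property 3 follows by setting all deviations v and all reservoir prices to zero. ∎

## 4. EXAMPLES

### 4.1 Example 1: the Original Transportation Problem

The transportation example of [1] has largest supply 125 and largest demand 85, with ε = 0.1 and T = 12. Thus ρ = 1.75. By Theorem 1, the convergence observed there holds for all costs and all starting prices.

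### 4.2 Example 2: Sharpness

Let ε > T be arbitrary, and take a single oscillator with L large. The map (8) has a unique fixed point, at which its slope is close to 1 − 2ε/T < −1. Its second iterate lies above the diagonal just to the right of that point, and below it for large s. So a cycle of period two exists.

Therefore **iteration (5) converges for all sizes, costs and starting prices if and only if ε ≤ T.**

### 4.3 Example 3: Chaos

**Corollary.** *If 1 < ε/T ≤ 6/5, there is an assignment problem for which H has positive topological entropy on a compact forward-invariant set.*

**Proof.** Let $\mathcal M$ be the mapping torus of a hyperbolic automorphism of the two-torus with positive eigenvalues. Its universal cover is $\mathbb R^3$ with the metric

$$e^{2\xi_3}d\xi_1^2+e^{-2\xi_3}d\xi_2^2+d\xi_3^2,$$

and the field $\partial/\partial\xi_3$ descends to $\mathcal M$. Embed $\mathcal M$ in some $\mathbb R^d$, with a closed tubular neighborhood Q. Choose f pointing into Q and projecting onto this field.

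Fix ℓ > 0 below one tenth of the injectivity radius, and apply Theorem 2 with η much smaller than ℓ. Start from the image under ι of the segment $0\le\xi_1\le\ell$, $\xi_2=\xi_3=0$.

The readouts at times 0, N, 2N, … stay in Q. Project them to $\mathcal M$, and lift each one near the time-one image of the preceding lift. The l-th lift has $\xi_3\ge l/2$, so the next change of $\xi_1$ is $O(\eta e^{-l/2})$. Hence $\xi_1$ has a limit, which depends continuously on the starting point and lies within O(η) of the initial value. These limits fill an interval of length ℓ/2.

If two projected sequences stay within ℓ of each other for l ≤ n, then by induction so do their lifts. Their limits then differ by $O(e^{-n/2})$. There are consequently at least a constant times $e^{n/2}$ orbits that separate pairwise by ℓ before time n. The entropy of $H^N$ on Ω is at least 1/2, so that of H on $\bigcup_{k<N}H^k(\Omega)$ is positive. ∎

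## 5. CONCLUSIONS

For non-negative constraint matrices, a safe step can be read from A′b alone. For assignment problems the resulting rule ε ≤ T is exact. Arbitrarily close to this limit, a cost matrix can make the prices imitate any smooth flow with a trapping region.

The problems we construct are very large, and we have not estimated their size. The approximation is uniform only, and we make no claim about the Lyapunov exponents of typical orbits. The upper limit 6/5 is a convenience of the construction. It would be interesting to know the smallest step that permits chaos at a given size n.

## APPENDIX

System (6) is an excitatory–inhibitory network with antisymmetric coupling, of the kind considered in [14]. We prove the Proposition by a chain of modifications of $\dot x=f(x)$, which imitates itself with U = Q. Each parameter is fixed before the next is chosen. The notation of the Appendix is local.

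### A.1 Two Operations That Preserve Imitation

**(R) Regular perturbation.** Imitation survives a sufficiently small uniform change of the vector field on a large compact set. This follows from Gronwall's inequality and compactness.

**(F) Fast variables.** Consider a smooth system

$$\dot\xi=F(\xi,v),\qquad\nu\dot v=G(\xi,v,\nu).$$

Suppose that $\dot v=G(\xi,v,0)$ has a smooth equilibrium $v_0(\xi)$ that is globally exponentially stable, uniformly in ξ. Tikhonov's theorem [15] gives two conclusions as ν → 0, uniformly for 0 ≤ t ≤ 1 and for compact sets of initial data whose reduced solutions exist on that interval. First, ξ tends to the solution of $\dot\xi=F(\xi,v_0(\xi))$. Second,

$$|v-v_0(\xi)|\le Ce^{-ct/\nu}\,|v-v_0(\xi)|_{t=0}+O(\nu).$$

If the reduced system imitates f, so does the full system for small ν, on a thin tube around the graph of $v_0$ over U. The readout may be any continuous function that agrees with the old one on this graph.

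### A.2 From an Arbitrary Field to a Gradient with a Clock

By (F), the system

$$\dot x=Y,\qquad\nu\dot Y=f(x)-Y,\qquad\nu\dot s=x-s \tag{13}$$

imitates f with readout s. For $w=x+iy\in\mathbb C^d$, define

$$W_0(w)=\omega\langle x,y\rangle-\frac1{2\nu}\Big|y-\frac{f(x)}{2\omega}\Big|^2 .$$

The use of a potential that confines the motion to a graph is in the spirit of [11]. With Y = 2ωy, the equation

$$\dot w=\nabla W_0(w)-i\omega w \tag{14}$$

reads

$$\dot x=Y+\frac{Df(x)'(Y-f(x))}{4\omega^2\nu},\qquad\nu\dot Y=f(x)-Y .$$

For large ω, (R) allows us to replace the first two equations of (13) by (14).

We produce the rotation in (14) with a clock $(\gamma,u)\in\mathbb C^2$:

$$\dot\gamma=\omega\big[(1-|\gamma|^2)\gamma-u\big],\qquad\dot u=\omega\gamma .$$

It has the periodic solution $\gamma=e^{i\omega t}$, $u=-i\gamma$. Write $\gamma=e^{i\omega t}(1+\alpha_1)$ and $u=e^{i\omega t}(-i+\alpha_2)$. In the time ωt, the linearized equations are

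$$\dot\alpha_1=-i\alpha_1-2\operatorname{Re}\alpha_1-\alpha_2,\qquad\dot\alpha_2=-i\alpha_2+\alpha_1 .$$

Their real characteristic polynomial is $\chi(\chi^3+2\chi^2+4\chi+4)$. The cubic satisfies the Routh–Hurwitz condition, so the cycle is attracting. It therefore has arbitrarily thin compact neighborhoods that the time-one map sends into their interiors.

Let $z\in\mathbb C^d$ obey $\dot z=\nabla_z[W_0(\bar\gamma z)]$. Then $w=\bar\gamma z$ satisfies

$$\dot w=|\gamma|^2\nabla W_0(w)+\overline{(\dot\gamma/\gamma)}\,w .$$

This is (14) on the cycle, and is uniformly close to (14) near it. Imitation thus holds on the product, in the coordinates (γ,u,w,s), of a thin neighborhood of the cycle and the previous set U.

Now put ξ = (γ,z,s) and, for a small rational ϵ > 0,

$$W(\xi)=-\frac\omega4(1-|\gamma|^2)^2+\epsilon W_0(\bar\gamma z)-\frac{\epsilon^2}{2\nu}|s-\operatorname{Re}\bar\gamma z|^2 .$$

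Let M be diagonal, with entries 1, ϵ and ϵ² on the three groups of variables, and let Bu = (ωu,0,0). The system

$$M\dot\xi=\nabla W(\xi)-Bu,\qquad\dot u=B'\xi \tag{15}$$

differs from the previous one by O(ϵ). By (R), it imitates f.

### A.3 From a Gradient to a Network of Cubic Units

Let ψ be the inverse function of $v\mapsto v^3+v$.

**Lemma.** *Every smooth gradient field is a locally uniform limit of fields*

$$J\xi+h+\sum_lw_l\,\ell_l\,\psi(\langle\ell_l,\xi\rangle+h_l),$$

*where J is symmetric, h and the $\ell_l$ are vectors, and the $w_l$ are positive rationals.*

**Proof.** The closure $\mathcal C$ of these fields is a convex cone. The function $t\mapsto\int_{-R}^R\psi(t+h)\,dh$ has second derivative $\psi'(t+R)-\psi'(t-R)$, which tends to 0 locally uniformly as R → ∞. So this function is affine up to o(1).

Integrating over $[-R,R]\setminus I$ instead, for a bounded interval I, shows that

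$$-\ell\int_I\psi(\langle\ell,\xi\rangle+h)\,dh\in\mathcal C .$$

Dividing by the length of I and shrinking I, we find that $\mathcal C$ contains the negative of each generator. Hence $\mathcal C$ is a linear space.

We finish as in [16]. Differentiating $\ell\,\psi(t\langle\ell,\xi\rangle+h)$ k times at t = 0 gives $\psi^{(k)}(h)\,\ell\,\langle\ell,\xi\rangle^k\in\mathcal C$. Since ψ is not a polynomial, $\psi^{(k)}(h)\ne0$ for some h. Powers of linear forms span the polynomials, and polynomials are locally dense in $C^1$. ∎

Apply the Lemma to the gradient field $\nabla W+M\xi^3$, and use (R) in (15). Next use (F), with a new small rational ν, to replace each value of ψ by a variable $v_l$ obeying

$$\nu^2\dot v_l=-v_l^3-v_l+\langle\ell_l,\xi\rangle+h_l .$$

With $v_l=\nu a_l$, this equation becomes

$$\nu^4w_l(\dot a_l+a_l^3)=-\nu^2w_la_l+\nu w_l(\langle\ell_l,\xi\rangle+h_l).$$

The corresponding term in the equation for ξ is $\nu w_l\ell_la_l$, so the coupling is symmetric. Collecting ξ and the $a_l$ in one vector a, we obtain an imitating system

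$$M(\dot a+a^3)=Ja+h-Bu,\qquad\dot u=B'a, \tag{16}$$

with a new symmetric matrix J and a new positive rational diagonal matrix M.

We may multiply M, J and h by a positive integer, and B and u by its square root. So we may assume that the diagonal entries of M are even integers.

### A.4 Equal Masses and Non-Negative Connections

Replace $a_i$ by $M_{ii}$ copies, half with sign + and half with sign −. Let E be the matrix that sends a to its signed copies. Then $E'E=M$ and $(Ea)^3=E(a^3)$. Moreover, every vector is the image under E′ of a non-negative vector.

Let Z have one column for each two copies of the same variable with opposite signs. That column has entries 1 at those two copies and 0 elsewhere. Then $\ker Z'$ is the range of E.

For large λ, write $\lambda M-J=CC'$ with C invertible, and put $h=-Ch_0$. Choose non-negative matrices $\tilde B,\tilde C$ with $E'\tilde B=B$ and $E'\tilde C=C$. Consider, with a new small ν,

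$$\dot\alpha=\lambda\alpha-\alpha^3-\nu^{-1}ZZ'\alpha-\tilde C(\tilde C'\alpha+h_0)-\tilde Bu,\qquad\dot u=\tilde B'\alpha .$$

The component of α orthogonal to the range of E is fast and stable. The reduced equations for $a=M^{-1}E'\alpha$ and u are (16). By (F), this system imitates f, and d positive copies can serve as the readout.

The terms containing Z and $\tilde C$ together have the form $-P(P'\alpha+h_1)$, with P ≥ 0. For one more small ν, replace them by $-\nu^{-1}P\tilde u$, where

$$\dot{\tilde u}=\nu^{-1}(P'\alpha+h_1)-\nu^{-2}\tilde u .$$

This is operation (F) for the variable $\tilde u/\nu$. By (R), we may also add a small damping term to the equation for u. The system now has the form (6), with B ≥ 0 and K positive diagonal.

Finally, replace each $u_j$ by two variables with the same damping, dividing its column of B and its constant $\beta_j$ by $\sqrt2$. Their sum divided by $\sqrt2$ plays the role of the old variable, and their difference decays exponentially. Imitation holds on the product of U with a ball, and the columns of B come in equal pairs. This proves the Proposition. ∎
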